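# Optimal designs for demonstrating the similarity of regression curves – convexity up to a universal factor in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two linear regression curves are observed with Gaussian errors of known covariance, which may be dependent within and between the groups. For an approximate design, let $N^*$ be the sample size at which the most powerful level $\alpha$ test of similarity reaches power $1-\beta$ at a specified alternative. We prove that, on non-singular designs, $N^*$ agrees with a convex function of the design up to an explicit factor $\kappa(\alpha,\beta)$. The factor does not depend on the regression functions, the number $p$ of parameters or the covariance. It is below $3/2$ for $\alpha=0.05$, $\beta=0.2$, and it tends to $1$ as either error probability tends to $0$. We obtain an equivalence theorem that is valid up to this factor. A design with efficiency $(1-\eta)/\kappa$ can be found by solving $O(p^2\log(1/\eta))$ testing problems. The function $N^*$ itself need not be convex, and for $\alpha=\beta\to0$ the order of $\kappa-1$ is best possible. In contrast, designs minimizing the maximal variance of the estimated difference can have an efficiency of order $p^{-1/2}$.

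## 1 Introduction

Regression curves are often compared in order to show that their difference is negligible, so that two groups can be pooled. Liu et al. (2009) and Gsteiger et al. (2011) base this decision on confidence bands. Dette et al. (2018) observe that such procedures are conservative and construct tests with higher power.

The design theory for this problem has concentrated on the bands. Dette and Schorning (2016) and Dette et al. (2017) minimize the maximal variance of the estimated difference. Schorning and Dette (2021) extend this approach to data that are dependent within and between the groups. Kuriki and Wynn (2019) study a tube-volume criterion for simultaneous bands. Classical criteria motivated by power, such as those of Wald (1943) and Atkinson and Fedorov (1975), refer to a prescribed test. None of these criteria says which design demonstrates similarity with the fewest observations when the test is also chosen optimally.

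This question is difficult because the best test depends on a least favourable distribution, which changes with the design and is rarely explicit. For a fixed design it is a Gaussian detection problem with the hypotheses interchanged; see Ingster and Suslina (2003). Recent general results on such problems include geometric bounds (Abdalla et al., 2026), the amplification of weak tests (Nagda and Wein, 2026), and a comparison of Hellinger affinities with second moments (arXiv:2612.47594). To our knowledge, convexity of the minimal sample size with respect to the design has not been investigated in this generality.

Fix $\alpha,\beta\in(0,1/2)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
z_\alpha=\Phi^{-1}(1-\alpha),\qquad e_\alpha=\frac{\varphi(z_\alpha)}{\alpha}-z_\alpha,\qquad d=z_\alpha+z_\beta .
$$
We show that in every Gaussian linear model with known covariance the design problem is convex up to the factor
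$$
\kappa=\Big(1+\frac{\max(e_\alpha,e_\beta)}{d}\Big)^2. \tag{1.1}
$$

| $(\alpha,\beta)$ | $(0.05,\,0.2)$ | $(0.05,\,0.1)$ | $(0.05,\,0.05)$ | $(0.01,\,0.01)$ |
|---|---|---|---|---|
| $\kappa$ | 1.499 | 1.350 | 1.270 | 1.151 |

Since $e_\alpha\le\min\{\sqrt{2/\pi},\,1/z_\alpha\}$, the factor tends to $1$ if $\alpha\to0$ or $\beta\to0$. The result is not asymptotic and holds uniformly in the dimension. The main tool is the inequality of Ehrhard (1983). The idea of recovering subadditivity by passing from quantiles to tail means is familiar from Rockafellar and Uryasev (2000).

Section 2 states the design problem. In Section 3 we reweight a least favourable distribution so that it gives lower bounds for all convex similarity regions simultaneously. Section 4 derives the convexity result, the equivalence theorem and the construction of designs. Section 5 shows that the factor cannot be removed and determines the worst-case order of the efficiency of the maximal variance criterion.

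## 2 Testing the similarity of two regression curves

Each of $N$ independent units is observed in both groups at the times of a *schedule* $\tau=(t_1,\dots,t_n)$, where $0<a\le t_1\le\dots\le t_n\le b$. For one unit we use the model of Schorning and Dette (2021),
$$
\mathbf Y(t_j)=\mathbf F^\top(t_j)\theta+\Sigma^{1/2}\mathbf W(t_j),\qquad j=1,\dots,n. \tag{2.1}
$$
Here $\theta\in\mathbb R^p$, the $p\times2$ matrix $\mathbf F$ is continuously differentiable, $\Sigma$ is known and positive definite, and $\mathbf W$ is a standard two-dimensional Brownian motion. The groups may share parameters. The information matrix of a schedule is
$$
M(\tau)=\sum_{j=1}^n\frac{[\mathbf F(t_j)-\mathbf F(t_{j-1})]\Sigma^{-1}[\mathbf F(t_j)-\mathbf F(t_{j-1})]^\top}{t_j-t_{j-1}}, \tag{2.2}
$$
where $t_0=0$, $\mathbf F(t_0)=0$, and terms with $t_j=t_{j-1}$ are omitted.

A *design* $\xi$ is a finitely supported probability measure on the schedules, and $M(\xi)=\sum_\tau\xi(\tau)M(\tau)$. We treat the numbers $N\xi(\tau)$ as real. Rounding them up costs at most one unit per support point.

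The set $\mathcal M$ of all matrices $M(\xi)$ is convex and compact. We assume that it contains a positive definite matrix. Sections 3 and 4 use no other property of (2.2), so they apply to any Gaussian error structure with known covariance for which these conditions hold.

Let $\Delta(t,\theta)=(1,-1)\mathbf F^\top(t)\theta$ be the difference of the curves, and assume that $\Delta$ is not identically zero. Similarity is demonstrated by rejecting
$$
H_0:\ \max_{t\in[a,b]}|\Delta(t,\theta)|\ge\varepsilon .
$$
Power is evaluated at a planning value $\theta_0$ outside $H_0$. With $\delta=\theta-\theta_0$, the null hypothesis becomes $q(\delta)\ge1$, where
$$
q(\delta)=\max_{t\in[a,b]}\max\Big\{\frac{\Delta(t,\delta)}{\varepsilon-\Delta(t,\theta_0)},\ \frac{-\Delta(t,\delta)}{\varepsilon+\Delta(t,\theta_0)}\Big\}.
$$
We call a function on $\mathbb R^p$ a *gauge* if it is finite, non-negative, convex, positively homogeneous and not identically zero. The function $q$ is a gauge, and Sections 3 and 4 hold for every gauge. They therefore also cover time-dependent margins and one-sided hypotheses such as non-superiority.

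By sufficiency, an experiment with $N$ units and information matrix $M$ is equivalent to observing
$$
X\sim\mathcal N(\sqrt N\,M^{1/2}\delta,\ I_p).
$$
A test $\psi(X)\in[0,1]$ is the probability of claiming similarity. Define
$$
N^*(M)=\inf\{N>0:\text{ some test has level }\alpha\text{ on }H_0\text{ and power at least }1-\beta\text{ at }\theta_0\},
$$
with $\inf\emptyset=\infty$. For $c>0$ and the Loewner ordering,
$$
N^*(cM)=N^*(M)/c,\qquad M\le M'\ \Longrightarrow\ N^*(M')\le N^*(M). \tag{2.3}
$$
The second property holds because the observation for $M$ can be generated from that for $M'$ by applying a contraction and adding independent noise. We write
$$
N^*(\xi)=N^*(M(\xi)),\qquad N_{\rm opt}=\inf_\xi N^*(\xi),\qquad \operatorname{eff}(\xi)=N_{\rm opt}/N^*(\xi).
$$

**Example 2.1.** Suppose that the curves are $f^\top(t)\theta^{(1)}$ and $f^\top(t)\theta^{(2)}$, and that $\theta^{(1)}=\theta^{(2)}$ at the planning value. The process $Y_1-Y_2$ has mean $f^\top(t)(\theta^{(1)}-\theta^{(2)})$ and Brownian errors. A second linear combination of $Y_1$ and $Y_2$ is independent of it and involves only a free nuisance parameter. When this parameter is fixed at its planning value, the second process provides nothing but randomization.

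Hence $N^*$ can be computed from $Y_1-Y_2$ alone, and the same is true for the generalized least squares estimator of the difference. In this example we write $\delta=\theta^{(1)}-\theta^{(2)}$. After a rescaling that does not affect efficiencies,
$$
q(\delta)=\max_t|f^\top(t)\delta|,\qquad M(\tau)=\sum_{j=1}^n\frac{[f(t_j)-f(t_{j-1})][f(t_j)-f(t_{j-1})]^\top}{t_j-t_{j-1}} .
$$

## 3 The Gaussian shift model

Let $P_\mu=\mathcal N(\mu,I_p)$ and let $q$ be a gauge. A pair $(x,y)\in\mathbb R^2$ is called *attainable at* $r>0$ if some test satisfies
$$
\mathbb E_\mu\psi\le\Phi(-x)\ \text{ whenever }q(\mu)\ge r,\qquad \mathbb E_0\psi\ge\Phi(y).
$$
Let $r(q)$ be the infimum of all $r$ at which $(z_\alpha,z_\beta)$ is attainable. By rotation invariance,
$$
N^*(M)=r(q\circ T)^2\qquad\text{whenever }TT^\top=M^{-1}. \tag{3.1}
$$

Let $\lambda_p=\lambda_p(\alpha,\beta)$ be the non-centrality parameter for which a $\chi^2_p$ variable falls below the central $(1-\beta)$-quantile with probability $\alpha$. The central limit theorem gives $\lambda_p\sim d\sqrt{2p}$. We have
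$$
d\max_{|\mu|=1}q(\mu)\ \le\ r(q)\ \le\ \sqrt{\lambda_p}\,\max_{|\mu|=1}q(\mu). \tag{3.2}
$$
The lower bound is the Neyman–Pearson lemma for the null point closest to the origin. The upper bound comes from the test that claims similarity for small $|X|^2$. In particular $0<r(q)<\infty$.

### 3.1 Least favourable distributions and error probabilities

For a probability measure $\pi$ that is not concentrated at $0$, put
$$
P_\pi=\int P_\mu\,\pi(d\mu),\qquad L_\pi(x)=\frac{dP_\pi}{dP_0}(x)=\int e^{\mu^\top x-|\mu|^2/2}\,\pi(d\mu).
$$
The function $\log L_\pi$ is finite, convex, real analytic and non-constant. Its level sets therefore have Lebesgue measure zero. We use two classical results.

**(L)** For every level in $(0,1)$ there is a probability measure $\pi$ on the closed set $\{q\ge r\}$ such that the most powerful test of $P_\pi$ against $P_0$ keeps its level on all of $\{q\ge r\}$. It is then most powerful for the composite hypothesis. This is the existence theorem for least favourable distributions (Lehmann, 1952; Lehmann and Romano, 2005, Section 3.8). It applies because the densities are continuous in $\mu$ and the probability of a bounded set tends to $0$ as $|\mu|\to\infty$. The test is the indicator of a convex set $\{L_\pi\le c\}$, whose $P_\pi$-probability equals the level.

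**(E)** For convex sets $C,C'$ with $P_0$-probabilities in $(0,1)$ and for $0<\lambda<1$,
$$
\Phi^{-1}\big(P_0(\lambda C+(1-\lambda)C')\big)\ge\lambda\Phi^{-1}(P_0(C))+(1-\lambda)\Phi^{-1}(P_0(C'))
$$
(Ehrhard, 1983).

The following lemma combines a standard consequence of (E), used for example by Paouris and Valettas (2018), with a one-dimensional form of the contraction theorem of Caffarelli (2000).

**Lemma 3.1.** *There is a strictly increasing function $G$ such that $V=G(\log L_\pi(X))$ is standard normal under $P_0$, and the distribution function $H$ of $V$ under $P_\pi$ satisfies $0<(\Phi^{-1}\circ H)'\le1$.*

**Proof.** For $\ell>\inf\log L_\pi$ let $G(\ell)=\Phi^{-1}(P_0(\log L_\pi\le\ell))$. This is finite, since a non-constant convex function is unbounded above. It is concave by (E), and its range is $\mathbb R$ because $\log L_\pi(X)$ has no atoms. Thus $G$ is strictly increasing and has a convex inverse $h$. Under $P_0$ the variable $V$ is standard normal. Under $P_\pi$ it has the density $H'=e^h\varphi$.

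Fix $v_0$ and let $s$ be the slope of a supporting line of $h$ at $v_0$. Then $H'(v)\ge\lambda\varphi(v-s)$ for some $\lambda>0$ and all $v$, with equality at $v_0$. Integrating on both sides of $v_0$ shows that $\lambda\le1$ and
$$
H(v_0)=\lambda\Phi(v_0-s)+(1-\lambda)u\qquad\text{for some }u\in[0,1].
$$
The function $\varphi\circ\Phi^{-1}$ is concave and non-negative on $[0,1]$. Therefore
$$
\varphi(\Phi^{-1}(H(v_0)))\ge\lambda\varphi(v_0-s)=H'(v_0),
$$
which is the assertion. $\Box$

**Lemma 3.2.** *Suppose that $(x,y)$ is attainable at $r$.*

*(a) There is a convex set $C$ with $P_0(C)\ge\Phi(y)$ and*
$$
P_\mu(C)\le\Phi\big(y-(x+y)q(\mu)/r\big)\qquad\text{whenever }q(\mu)\ge r .
$$

*(b) For every $t\ge0$, the pair $(x-t,y+t)$ is attainable at $r$.*

**Proof.** (a) Take the set $C$ from (L) for the level $\Phi(-x)$. By (E), the function
$$
k(\mu)=\Phi^{-1}(P_\mu(C))=\Phi^{-1}(P_0(C-\mu))
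$$
is concave. Moreover $k(0)\ge y$. For $u=q(\mu)/r\ge1$ we obtain
$$
-x\ge k(\mu/u)\ge k(\mu)/u+(1-1/u)y,
$$
that is, $k(\mu)\le y-u(x+y)$.

(b) Let $\pi$ be least favourable for the level $\Phi(-x+t)$, and use the notation of Lemma 3.1. Define $v_0\le v_1$ by $H(v_0)=\Phi(-x)$ and $H(v_1)=\Phi(-x+t)$. A test attaining $(x,y)$ has level $\Phi(-x)$ under $P_\pi$, so the Neyman–Pearson lemma gives $v_0\ge y$. Lemma 3.1 gives $v_1\ge v_0+t$. By (L), the indicator of $\{V\le v_1\}$ has level $\Phi(-x+t)$ on $\{q\ge r\}$. Its power is $\Phi(v_1)\ge\Phi(y+t)$. $\Box$

### 3.2 One distribution for all gauges

Let $\pi$ be least favourable for the level $\alpha$ and the hypothesis $q(\mu)\ge r(q)$. Let $c$ be the corresponding critical value. Define
$$
\nu(d\mu)=\frac1w\,\mathbb E_\mu\big[\min\{1,c/L_\pi\}\big]\,\pi(d\mu),\qquad w=\mathbb E_0\min\{L_\pi,c\}. \tag{3.3}
$$
This is a probability measure on $\{q\ge r(q)\}$. Although it is constructed from $q$ alone, it gives a lower bound for every other gauge.

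**Theorem 3.1.** *For every gauge $\tilde q$,*
$$
\int\tilde q\,d\nu\le\sqrt\kappa\;r(\tilde q).
$$
*In particular, $r(q_1+\dots+q_m)\le\sqrt\kappa\,\{r(q_1)+\dots+r(q_m)\}$ for any number of gauges.*

**Proof.** *Step 1: a lower bound for $w$.* Let $C=\{L_\pi\le c\}$. We claim that $P_0(C)\le1-\beta$. Otherwise there are a bounded set $C_0\subset C$ and $\lambda<1$ with $\lambda P_0(C_0)\ge1-\beta$. The function $\mu\mapsto P_\mu(C_0)$ is continuous and vanishes at infinity. Hence $P_{s\mu}(C_0)\to P_\mu(C_0)$ uniformly in $\mu$ as $s\uparrow1$. The test $\lambda1_{C_0}$ has level $\lambda\alpha$ on $\{q\ge r(q)\}$, so it has level $\alpha$ on $\{q\ge s\,r(q)\}$ for some $s<1$. This contradicts the definition of $r(q)$. It follows that
$$
w=P_\pi(C)+cP_0(C^c)\ge\alpha+c\beta. \tag{3.4}
$$

*Step 2: a family of tests for $\tilde q$.* Fix $r>r(\tilde q)$ and $s\ge1$, and put $u(\mu)=\tilde q(\mu)/r$. By Lemma 3.2(a), the pair $(sd-z_\beta,z_\beta)$ is attainable for $\tilde q$ at $sr$. By part (b), so is $(z_\alpha,z_\beta+(s-1)d)$. A second application of part (a) gives a set $C_s$ with
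$$
P_0(C_s^c)\le\Phi(-z_\beta-(s-1)d)
$$
and
$$
P_\mu(C_s)\le\Phi(-z_\alpha-(u(\mu)-s)d)\qquad\text{whenever }u(\mu)\ge s .
$$

*Step 3: integration.* Bound $\min\{1,c/L_\pi\}$ by $1$ on $C_s$ and by $c/L_\pi$ on its complement. This gives
$$
\begin{aligned}
w\,\nu(u\ge s)&\le\int_{\{u\ge s\}}P_\mu(C_s)\,\pi(d\mu)+cP_0(C_s^c)\\
&\le\int_{\{u\ge s\}}\Phi(-z_\alpha-(u-s)d)\,d\pi+c\,\Phi(-z_\beta-(s-1)d).
\end{aligned}
$$
We integrate the outer inequality over $s\in[1,\infty)$ and use $\int_0^\infty\Phi(-z_\alpha-t)\,dt=\alpha e_\alpha$. Together with (3.4) this yields
$$
\int(u-1)_+\,d\nu\le\frac{\alpha e_\alpha+c\beta e_\beta}{d\,(\alpha+c\beta)}\le\frac{\max(e_\alpha,e_\beta)}d .
$$
Thus $\int u\,d\nu\le\sqrt\kappa$, and the first assertion follows as $r\downarrow r(\tilde q)$. For the second, take $q=q_1+\dots+q_m$ and use $r(q)\le\int q\,d\nu$. $\Box$

## 4 Optimal designs for demonstrating similarity

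### 4.1 A convex criterion

For positive definite $M$, let $q_M=q\circ M^{-1/2}$, and let $\nu$ be the measure (3.3) for this gauge. Let $g(\mu)$ be the subgradient of $q_M$ at $\mu$ with the smallest norm. The function $g$ is bounded and measurable, and
$$
g(\mu)^\top\mu=q_M(\mu),\qquad g(\mu)^\top v\le q_M(v)\quad\text{for all }v. \tag{4.1}
$$
Theorem 3.1, applied to the Euclidean norm, shows that $\int|\mu|\,d\nu<\infty$. We can therefore define
$$
A=\int g(\mu)\mu^\top\nu(d\mu),\qquad B=(AA^\top)^{1/2},\qquad S(M)=\frac{M^{-1/2}BM^{-1/2}}{\operatorname{tr}B}. \tag{4.2}
$$
If the least favourable distribution is not unique, any one may be used.

**Theorem 4.1.** *Let $M$ be positive definite. Then $S(M)$ is non-negative definite, $\operatorname{tr}(S(M)M)=1$, and for every non-negative definite $M'$*
$$
N^*(M')\ \ge\ \frac{N^*(M)}{\kappa\,\operatorname{tr}(S(M)M')}. \tag{4.3}
$$

**Proof.** Write $A=BO$ with an orthogonal matrix $O$. By (4.1) and (3.1),
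$$
\operatorname{tr}B\ge\operatorname{tr}A=\int q_M\,d\nu\ge r(q_M)=N^*(M)^{1/2}>0 .
$$
Hence $S(M)$ is well defined and has the first two properties.

Let $M'$ be positive definite, and put $R=M^{-1/2}M'M^{-1/2}$ and $T=M^{-1/2}R^{-1/2}O$. Then $TT^\top=(M')^{-1}$. Apply Theorem 3.1 to $\tilde q=q\circ T$, and use (3.1) and (4.1). We obtain
$$
\{\kappa N^*(M')\}^{1/2}\ge\int q_M(R^{-1/2}O\mu)\,\nu(d\mu)\ge\operatorname{tr}(R^{-1/2}OA^\top)=\operatorname{tr}(R^{-1/2}B).
$$
Jensen's inequality for $x\mapsto x^{-1/2}$, applied in an eigenbasis of $R$, gives
$$
\operatorname{tr}(R^{-1/2}B)\ge\operatorname{tr}B\,\Big(\frac{\operatorname{tr}(RB)}{\operatorname{tr}B}\Big)^{-1/2}\ge\Big(\frac{N^*(M)}{\operatorname{tr}(S(M)M')}\Big)^{1/2}.
$$
This proves (4.3). For singular $M'$, use $N^*(M')\ge N^*(M'+\eta I_p)$ and let $\eta\downarrow0$. $\Box$

Let $\mathcal G$ be the convex hull of the matrices $S(M)/N^*(M)$, where $M$ ranges over the positive definite matrices. Define
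$$
\Psi(M)=\Big\{\inf_{G\in\mathcal G}\operatorname{tr}(GM)\Big\}^{-1}.
$$

**Corollary 4.1.** *The function $1/\Psi$ is an information function in the sense of Pukelsheim (2006), and $\xi\mapsto\Psi(M(\xi))$ is convex. For positive definite $M$,*
$$
N^*(M)\le\Psi(M)\le\kappa N^*(M).
$$

**Proof.** As an infimum of non-negative isotonic linear functions, $1/\Psi$ is non-negative, concave, isotonic, positively homogeneous and upper semicontinuous. Its reciprocal is therefore convex. The lower bound follows by choosing $G=S(M)/N^*(M)$. The upper bound is (4.3). $\Box$

**Remark 4.1.** Schorning and Dette (2021) find that their optimal designs vary with the correlation between the groups. Suppose that $\Sigma$ is uncertain when the design is chosen, but known when the test is performed. Maxima and averages of convex functions are convex, and $\kappa$ does not depend on $\Sigma$. Hence the minimax and Bayesian versions of the design problem are convex up to the same factor.

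### 4.2 An equivalence theorem and the construction of designs

**Theorem 4.2.** *For a design $\xi$ with positive definite information matrix, put*
$$
v(\xi)=N^*(\xi)\inf_{G\in\mathcal G}\max_\tau\operatorname{tr}(GM(\tau)).
$$
*Then*
$$
\frac1{\kappa\,v(\xi)}\le\operatorname{eff}(\xi)\le\frac1{v(\xi)} .
$$
*Thus $v(\xi)\le1$ is necessary for optimality and sufficient for an efficiency of at least $1/\kappa$. Moreover,*
$$
\operatorname{eff}(\xi)\ge\Big\{\kappa\max_\tau\operatorname{tr}\big(S(M(\xi))M(\tau)\big)\Big\}^{-1}. \tag{4.4}
$$

**Proof.** The set $\mathcal M$ is compact and convex, and $\mathcal G$ is convex. The minimax theorem gives
$$
\inf_{G\in\mathcal G}\max_\tau\operatorname{tr}(GM(\tau))=\sup_{M\in\mathcal M}1/\Psi(M).
$$
If $M_0\in\mathcal M$ is positive definite and $0<\eta<1$, then $(1-\eta)M+\eta M_0$ is positive definite and dominates $(1-\eta)M$. So this supremum, and also the infimum defining $N_{\rm opt}$, may be restricted to positive definite matrices. By Corollary 4.1 the supremum lies between $1/(\kappa N_{\rm opt})$ and $1/N_{\rm opt}$. For (4.4), choose $G=S(M(\xi))/N^*(\xi)$. $\Box$

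The bound (4.4) compares $\xi$ with all designs and all tests, but it requires only the least favourable distribution for $\xi$ itself.

Theorem 4.1 also supplies the cuts for the centre of gravity method of Levin (1965) and Newman (1965). Start with $\mathcal M_0=\mathcal M$. Let $M_j$ be the centroid of $\mathcal M_{j-1}$, and put
$$
\mathcal M_j=\{M\in\mathcal M_{j-1}:\operatorname{tr}(S(M_j)M)>1\}.
$$
Stop if this set is empty.

**Corollary 4.2.** *Let $0<\eta<1$. After at most $K=\lceil1.1\,p(p+1)\log(1/\eta)\rceil$ steps, the matrix $M_j$ with the smallest value of $N^*$ belongs to a design with efficiency at least $(1-\eta)/\kappa$.*

**Proof.** Volumes are taken in the affine hull of $\mathcal M$, which has dimension $m\le p(p+1)/2$. The case $m=0$ is trivial. A non-empty $\mathcal M_j$ is convex and relatively open in $\mathcal M$. Its centroid therefore lies in the relative interior of $\mathcal M$ and is positive definite.

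A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume (Grünbaum, 1960). Hence the last set is empty or has volume at most
$$
(1-1/e)^K\operatorname{vol}\mathcal M<\eta^m\operatorname{vol}\mathcal M .
$$
For any $M\in\mathcal M$, some element $M'$ of $(1-\eta)M+\eta\mathcal M$ has therefore been discarded, say in step $j$. By (4.3) and (2.3),
$$
N^*(M_j)\le\kappa N^*(M')\le\kappa N^*(M)/(1-\eta).\qquad\Box
$$

The corollary bounds the number of testing problems to be solved. We do not analyse the numerical cost of a single step.

## 5 Two examples

### 5.1 The minimal sample size is not convex

**Theorem 5.1.** *For all $\alpha,\beta\in(0,1/2)$ there are a model as in Example 2.1, with $n=1$, and non-singular designs $\xi_1,\xi_2$ such that*
$$
\frac{N^*(\frac12\xi_1+\frac12\xi_2)}{\max\{N^*(\xi_1),N^*(\xi_2)\}}>1 .
$$
*If $\alpha=\beta$ is sufficiently small, the ratio can be made larger than $1+1/(7z_\alpha^2)$.*

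No convex criterion can approximate $N^*$ within a factor smaller than this ratio. For $\alpha=\beta$ we have $\kappa\le(1+1/(2z_\alpha^2))^2$, so the order of $\kappa-1$ is optimal. We do not claim that the constant in (1.1) is optimal.

**Proof.** *Step 1: a two-dimensional problem.* Let $Z_1,Z_2$ be independent standard normal variables and
$$
L_m=\tfrac12\big(e^{mZ_1-m^2/2}+e^{mZ_2-m^2/2}\big).
$$
This is the likelihood ratio of the equal mixture of the shifts $(m,0)$ and $(0,m)$. Let $\Pi(m)$ be the power of the most powerful level $\alpha$ test of this mixture against the zero shift. By the Neyman–Pearson lemma,
$$
\Pi(m)=\min_{c>0}\ \{\alpha+\mathbb E(c-L_m)_+\}/c, \tag{5.1}
$$
so $\Pi$ is upper semicontinuous.

For $m=d$ the optimal test is symmetric in the two coordinates, and hence has level $\alpha$ under the shift $(d,0)$. It differs from the unique most powerful test for that shift, which has power $1-\beta$. Thus $\Pi(d)<1-\beta$, and we can fix $m>d$ with $\Pi(m)<1-\beta$.

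If $\alpha=\beta$ is small, we may take $m=2z_\alpha+0.6/z_\alpha$. To see this, put $x=m/2+(\log2)/m$. Keep only the larger term of $L_m$, and note that $\max(Z_1,Z_2)$ has density $2\Phi\varphi$. This gives
$$
\begin{aligned}
\alpha+1-\Pi(m)&\ge\mathbb E\min(1,L_m)\\
&\ge2\Phi(m/4)\Big[\Phi(-x)+\tfrac12\{\Phi(x-m)-\Phi(-3m/4)\}\Big].
\end{aligned}
$$
By Mills' ratio the right-hand side equals $(2\sqrt2\,e^{-0.3}+o(1))\alpha$, which exceeds $2\alpha$ for small $\alpha$.

*Step 2: the gauge.* Fix $\eta>0$ and let $k\to\infty$. Put $R=\sqrt{2k}$ and $J=\lceil e^{(m+\eta/2)R/2}\rceil$. Draw $v_1,\dots,v_J$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and define
$$
\ell_v(x)=e^{\sqrt{mR}\,v^\top x-mR/2},\qquad \Lambda=\frac1J\sum_{j=1}^J\ell_{v_j},\qquad \bar\Lambda=\mathbb E_v\ell_v .
$$
We use the soft covering argument of Wyner (1975) and Han and Verdú (1993). Split $\ell_v$ according to whether it exceeds $T=e^{(m+\eta/4)R/2}$. Bound the small part by its second moment and the large part by its mean. This gives
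$$
\mathbb E\,\mathbb E_0|\Lambda-\bar\Lambda|\le\sqrt{T/J}+2\Phi\big(-\eta\sqrt{R/m}\,/8\big)\longrightarrow0 .
$$
Fix realizations for which $\mathbb E_0|\Lambda-\bar\Lambda|\to0$. With $h^2=mR/k$, a Taylor expansion shows that under $P_0$
$$
\begin{aligned}
\log\bar\Lambda&=\sum_{i=1}^k\{\log\cosh(hX_i)-h^2/2\}\\
&=\frac mR\sum_{i=1}^k(X_i^2-1)-\frac{m^2}2+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ mZ_1-\frac{m^2}2 .
\end{aligned}\tag{5.2}
$$
Append $k$ linearly independent unit vectors to the list of the $v_j$. For $\delta=(\delta_1,\delta_2)\in\mathbb R^k\times\mathbb R^k$ define
$$
q(\delta)=R^{-1/2}\max_{i,j}|v_j^\top\delta_i| .
$$

*Step 3: an insufficient information matrix.* Take $N=1$ and $M=mI_{2k}$. Choose $i\in\{1,2\}$ and $j\le J$ uniformly, put $\delta_i=\sqrt R\,v_j$, and let the other block vanish. This distribution is concentrated on $H_0$. By (5.2), its likelihood ratio $L$ converges in distribution to $L_m$ under $P_0$. Every level $\alpha$ test has power at most $\{\alpha+\mathbb E_0(c-L)_+\}/c$. For the minimizing $c$ in (5.1), this bound tends to $\Pi(m)<1-\beta$. Hence $N^*(mI_{2k})\ge1$ for large $k$.

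*Step 4: two sufficient information matrices.* Take $N=1$ and $M_1=\operatorname{diag}((m+\eta)I_k,(d+\eta)I_k)$. Denote the blocks of the observation by $X^{(1)},X^{(2)}$, and claim similarity if
$$
\max_j|v_j^\top X^{(1)}|\le\sqrt{(m+3\eta/4)R}\quad\text{and}\quad|X^{(2)}|^2\le k+(z_\beta+\eta/2)R .
$$
By the union bound and the central limit theorem, the power tends to $\Phi(z_\beta+\eta/2)>1-\beta$. Under $H_0$ there are two cases.

- If $|v_j^\top\delta_1|\ge\sqrt R$ for some $j$, then $|\mathbb E\,v_j^\top X^{(1)}|\ge\sqrt{(m+\eta)R}$. The probability of the first condition tends to $0$ uniformly.
- If $|v_j^\top\delta_2|\ge\sqrt R$ for some $j$, then $|X^{(2)}|^2$ has non-centrality at least $(d+\eta)R$. The second condition has probability at most $\Phi(-z_\alpha-\eta/2)+o(1)$.

Thus $N^*(M_1)\le1$ for large $k$. The same holds for the matrix $M_2$ obtained by interchanging the blocks. On the other hand, Step 3 and (2.3) give
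$$
N^*\big(\tfrac12M_1+\tfrac12M_2\big)\ge\frac{2m}{m+d+2\eta}.
$$
This exceeds $1$ for small $\eta$. For the special choice in Step 1,
$$
\frac{2m}{m+d}=1+\frac{0.6}{4z_\alpha^2+0.6}>1+\frac1{7z_\alpha^2}\qquad\text{if }z_\alpha^2>3 .
$$

*Step 5: the regression model.* Let $f:[1,2]\to\mathbb R^{2k}$ be a sum of smooth bumps with disjoint supports. Each bump is a fixed vector times a function with values in $[0,1]$ and maximum $1$. The vectors $(v_j,0)/\sqrt R$ and $(0,v_j)/\sqrt R$ produce the gauge $q$.

Add $2k$ bumps with peaks at times $t_l$ and vectors $\gamma\sqrt{t_l}\,\mathbf e_l$, where $\mathbf e_l$ is the $l$th coordinate vector. For small $\gamma>0$ they do not change the gauge, because the $v_j$ span $\mathbb R^k$. The schedule $(t_l)$ has information $\gamma^2\mathbf e_l\mathbf e_l^\top$. The matrices $M_1$ and $M_2$ are diagonal and have the same trace, so up to a common factor they are information matrices of designs. $\Box$

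### 5.2 Designs for confidence bands

Assume that the curves coincide at the planning value. Put
$$
\Gamma(M)=\sup\Big\{\max_t\Delta(t,\delta)^2:\ \delta^\top M\delta\le1\Big\}.
$$
This is $N$ times the maximal variance of the generalized least squares estimator of the difference. It is the criterion $\Phi_\infty$ of Schorning and Dette (2021), here for that estimator and for approximate designs.

**Theorem 5.2.** *(a) A design minimizing $\Gamma$ has efficiency at least $d^2/\lambda_p\sim d/\sqrt{2p}$.*

*(b) Fix $n\ge2$. There is a constant $C=C(n,\alpha,\beta)$ such that for every sufficiently large even $p$ there is a model as in Example 2.1, on an interval depending on $p$, with the following properties for every $\Sigma$.*

- *Every design minimizing $\Gamma$ has efficiency at most $C/\sqrt p$.*
- *Under any non-singular design, a test that claims similarity only if the estimated difference lies between the margins needs at least $\sqrt p\,N_{\rm opt}/C$ units to reach power $1-\beta$.*

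**Proof.** The two arguments for (3.2) also apply to singular $M$. They give
$$
d^2\,\Gamma(M)\le\varepsilon^2N^*(M)\le\lambda_p\Gamma(M),
$$
which proves (a).

For (b), let $p=2k+2$, $\delta=(\delta_0,\delta_1)\in\mathbb R\times\mathbb R^k$ and $f=(f_0,f_1^\top)^\top$ with $f_0(t)=(2-t)_+^2$. For sufficiently large $b$ there is a continuously differentiable $f_1:[1,b]\to\mathbb R^k$ such that

- $f_1=0$ on $[1,2]$, $|f_1|\le1$ and $|f_1'|\le k^{3/2}$;
- $f_1$ comes within distance $1/2$ of every unit vector;
- for each $l\le k$ there is $s_l\ge2$ with $f_1(s_l)=0$ and $f_1(s_l+2k^{-3/2})=\mathbf e_l$.

Then
$$
|\delta_1|/2\le q(\delta)\le\max(|\delta_0|,|\delta_1|). \tag{5.3}
$$
Let $M_{00}$ and $M_{11}$ be the diagonal blocks of an information matrix. Each increment contributes at most $2k^{3/2}$ to the trace of $M_{11}$. Hence
$$
\operatorname{tr}M_{11}(\tau)\le2nk^{3/2},\qquad M_{11}(\tau)=0\ \text{ if }t_n\le2. \tag{5.4}
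$$

Let $m^*$ be the maximum of $M_{00}(\tau)$, and let $m'$ be its maximum subject to $t_n\ge2$. Replacing each $t_j$ by $\min(t_j,2)$ does not decrease $M_{00}$, so both numbers depend only on $n$.

We claim that $m'<m^*$. Take a schedule attaining $m'>0$ with $t_n=2$, and let $s$ be its last point below $2$. The function $(f_0(t)-f_0(s))^2/(t-s)$ has a negative derivative at $t=2$. Moving all points at $2$ slightly to the left therefore increases $M_{00}$, which proves the claim. In particular, $m^*$ is attained by a schedule $\tau^*$ in $[1,2)$.

Let $\xi_w$ put mass $1-w$ on $\tau^*$ and mass $w/k$ on each of the $k$ schedules whose distinct points are $s_l$ and $s_l+2k^{-3/2}$. Then
$$
M(\xi_w)=\operatorname{diag}\big((1-w)m^*,\ \tfrac12w\sqrt k\,I_k\big).
$$
For $w=1/2$, claim similarity if the $\chi^2$ tests for both blocks do so, each with error probabilities $(\alpha,\beta/2)$. By (5.3), this test has the required level and power as soon as
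$$
Nm^*/2\ge\lambda_1(\alpha,\beta/2)\quad\text{and}\quad N\sqrt k/4\ge\lambda_k(\alpha,\beta/2).
$$
Thus $N_{\rm opt}$ is bounded as $k\to\infty$.

Now let $\xi$ minimize $\Gamma$, and let $\omega$ be its mass on the schedules with $t_n\ge2$. For $w=2m^*/\sqrt k<1$,
$$
\frac1{m^*-(m^*-m')\omega}\le\frac1{M_{00}(\xi)}\le\Gamma(M(\xi))\le\Gamma(M(\xi_w))=\frac1{(1-w)m^*}.
$$
It follows that $\omega=O(k^{-1/2})$, and (5.4) gives $\operatorname{tr}M_{11}(\xi)\le C_1k$ with $C_1=C_1(n)$. So $M_{11}(\xi)$ has $k'=\lfloor k/2\rfloor$ orthonormal eigenvectors $u_i$ with eigenvalues $\sigma_i\le2C_1$.

Take $\delta_0=0$ and $\delta_1=2(k')^{-1/2}\sum_i\pm u_i$ with independent uniform signs. By (5.3) this distribution is concentrated on $H_0$. Its likelihood ratio satisfies
$$
\mathbb E_0L^2=\prod_{i\le k'}\cosh(4N\sigma_i/k')\le\exp(32C_1^2N^2/k').
$$
By the Cauchy–Schwarz inequality, a test with the required error probabilities exists only if $\mathbb E_0L^2\ge1+(1-\alpha-\beta)^2$. Hence $N^*(\xi)$ is at least a positive constant times $\sqrt k$, which proves the first property.

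Finally, consider any non-singular design. The estimator $\hat\delta_1$ has covariance matrix at least $(NM_{11})^{-1}$. By (5.4), at least $k'$ eigenvalues of $M_{11}$ do not exceed $4n\sqrt k$. By (5.3), the estimated difference lies between the margins only if $|\hat\delta_1|\le2$. At the planning value, Anderson's inequality bounds the probability of this event by $P(\chi^2_{k'}\le16nN\sqrt k)$. Power above $1/2$ therefore requires $N$ to be at least a positive constant times $\sqrt k$. $\Box$

Part (a) shows that the maximal variance criterion loses little in models with few parameters. The models in part (b) are worst-case constructions. They show that this criterion has no efficiency guarantee that is uniform in the dimension, whereas the designs of Section 4 do.

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

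*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika* 62, 57–70.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.

Dette, H., Möllenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. *J. Amer. Statist. Assoc.* 113, 711–729.

Dette, H. and Schorning, K. (2016). Optimal designs for comparing curves. *Ann. Statist.* 44, 1103–1130.

Dette, H., Schorning, K. and Konstantinou, M. (2017). Optimal designs for comparing regression models with correlated observations. *Comput. Statist. Data Anal.* 113, 273–286.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1257–1261.

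Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. *J. Biopharm. Statist.* 21, 708–725.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 752–772.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kuriki, S. and Wynn, H. P. (2019). Optimal experimental design that minimizes the width of simultaneous confidence bands. *Electron. J. Stat.* 13, 1099–1134.

Lehmann, E. L. (1952). On the existence of least favorable distributions. *Ann. Math. Statist.* 23, 408–416.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 286–290.

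Liu, W., Bretz, F., Hayter, A. J. and Wynn, H. P. (2009). Assessing nonsuperiority, noninferiority, or equivalence when comparing two regression models over a restricted covariate region. *Biometrics* 65, 1279–1287.

Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12, 395–398.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 1441–1454.

Pukelsheim, F. (2006). *Optimal Design of Experiments.* SIAM.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2, 21–41.

Schorning, K. and Dette, H. (2021). Optimal designs for comparing regression curves – dependence within and between groups. arXiv:2101.05654.

Wald, A. (1943). On the efficient design of statistical investigations. *Ann. Math. Statist.* 14, 134–140.

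Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.
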